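# Alternating two left or two right Bregman proximity operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Combettes, and Noll proved that alternating a left and a right proximity operator of a jointly convex Bregman distance yields a convergent algorithm whenever the composition has a fixed point. We ask whether the two operators must be of opposite sides. The kernel is a Legendre function on $\mathbb R^J$ with a continuous positive definite Hessian, and the data are convex functions whose domains are compact subsets of the interior of its domain. For jointly convex distances and $J\ge2$, there is a dichotomy. Either the kernel is quadratic, or every Lipschitz self-map of a compact interval is reproduced on a segment by a composition of two left operators, and also by a composition of two right operators. For the Kullback-Leibler divergence and $J\ge3$, projectors onto two disjoint convex sets suffice. Without joint convexity, and for $J\ge3$, alternating two left operators always converges if and only if the kernel is quadratic. For $C^\infty$ kernels and $J\ge4$, alternating two left projectors always converges if and only if the graph of the kernel lies in a quadric.

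**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 37E05, 53A15, 65K05.

**Keywords:** Alternating projections, Bregman distance, inconsistent feasibility problem, left proximity operator, periodic orbit, quadric, right proximity operator.

## 1 Introduction

### 1.1 Standing assumptions

Let $X=\mathbb R^J$, with canonical basis $(e_j)$, and let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions on $X$. We fix a *kernel* $f\in\Gamma_0(X)$, set $U=\operatorname{int}\operatorname{dom}f$, and always assume the following.

**A1** $f$ is of Legendre type [16, Section 26].

**A2** $G=f''$ exists, and is continuous and positive definite on $U$.

Thus $f'$ is a $C^1$ diffeomorphism of $U$ onto the convex set $\operatorname{int}\operatorname{dom}f^*$, and $\|f'\|\to+\infty$ at every boundary point of $U$. We write $H=G^{-1}$ and
$$D(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle\qquad(x,y\in U).$$
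The next condition is assumed only where it is stated or where a right operator occurs.

**A3** $D$ is convex on $U\times U$, and $D(x,\cdot)$ is strictly convex for every $x\in U$.

All the kernels admitted in [6] satisfy **A1**–**A3** (see Remark 2.3). Let $\Gamma_c$ be the class of functions $\theta\in\Gamma_0(X)$ whose domain is a compact subset of $U$. Their left and right proximity operators are defined on $U$ by
$$\overleftarrow{\operatorname{prox}}_\theta(x)=\operatorname*{argmin}_{y\in U}\ \theta(y)+D(y,x),\qquad \overrightarrow{\operatorname{prox}}_\theta(x)=\operatorname*{argmin}_{y\in U}\ \theta(y)+D(x,y).$$
When $\theta$ is the indicator function $\iota_C$ of a set $C$, they are the projectors $\overleftarrow P_C$ and $\overrightarrow P_C$.

### 1.2 Problem statement

By [6, Proposition 3.16 and Theorem 4.4], the orbits of $\overleftarrow{\operatorname{prox}}_\varphi\circ\overrightarrow{\operatorname{prox}}_\psi$ converge as soon as this operator has a fixed point. No common minimizer of $\varphi$ and $\psi$ is needed. This extends the Euclidean results of [1, 11] and the alternating minimization procedure of [12]. The Euclidean algorithm has two other equally direct extensions, namely the iterations of
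$$\overleftarrow T=\overleftarrow{\operatorname{prox}}_\varphi\circ\overleftarrow{\operatorname{prox}}_\psi\qquad\text{and}\qquad\overrightarrow T=\overrightarrow{\operatorname{prox}}_\varphi\circ\overrightarrow{\operatorname{prox}}_\psi.\tag{1}$$
For indicator functions, the first is Bregman's original method [9] and the second is the method of forward projections [7]. Both converge when the two sets meet in $U$ [3, 5, 7]. Our question is the following.

*For which kernels do the iterations of* (1) *converge without any consistency assumption?*

We take $\varphi,\psi\in\Gamma_c$. The operators (1) then have fixed points by Brouwer's theorem, and no orbit can escape to infinity or to the boundary of $U$. We obtain three answers.

- Under **A3** and for $J\ge2$, convergence for all data holds only for quadratic kernels. For every other kernel, each operator in (1) can reproduce an arbitrary Lipschitz self-map of $[0,1]$ (Theorem 4.2). The bound $J\ge2$ is sharp.
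- Without **A3** and for $J\ge3$, the orbits of $\overleftarrow T$ converge for all data exactly when $f$ is quadratic (Theorem 4.4).
- For left projectors the class is larger. If $f$ is $C^\infty$ and $J\ge4$, Bregman's method converges for all pairs of compact convex subsets of $U$ exactly when the graph of $f$ lies in a quadric (Theorem 4.5). An example is $f(x)=-\sqrt{1-\|x\|^2}$.

Section 2 contains preliminary lemmas. Section 3 describes jointly convex kernels near the boundary, and kernels whose graph lies in a quadric. The main theorems are proved in Section 4. Section 5 treats the Kullback-Leibler divergence and discusses related work.

## 2 Auxiliary results

For $x,y\in U$, set
$$\overleftarrow E(x,y)=f'(x)-f'(y)\qquad\text{and}\qquad\overrightarrow E(x,y)=G(y)(x-y).$$
We omit the arrows in statements that hold for either side. We shall also use the three points identity
$$D(z,y)=D(z,x)+D(x,y)+\langle f'(y)-f'(x),x-z\rangle.\tag{2}$$

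**Lemma 2.1**

(i) *Let $\theta\in\Gamma_c$ and $x,y\in U$. Then $y=\operatorname{prox}_\theta(x)$ if and only if $E(x,y)\in\partial\theta(y)$. Moreover, $\operatorname{prox}_\theta$ is continuous.*

(ii) *Let $\Pi$ be a hyperplane which meets $U$ and has normal $p$. For every $x\in U$ there is a unique point $\overleftarrow P_\Pi x\in\Pi\cap U$ such that $f'(\overleftarrow P_\Pi x)-f'(x)\in\mathbb Rp$, and $\overleftarrow P_\Pi$ is $C^1$.*

*Proof.* (i): As in [6, Proposition 3.10], this is the optimality condition for the sum of $\theta$ and a differentiable strictly convex function. Continuity follows from uniqueness of the minimizer and compactness of $\operatorname{dom}\theta$. (ii): The left projection onto a closed convex set meeting $U$ exists, is unique, and lies in $U$ [3, Theorem 3.12]. Its optimality condition is the stated one. The implicit function theorem applies because $\langle Hp,p\rangle>0$. ■

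A map is *strictly differentiable* at a point if its difference with an affine map has a Lipschitz constant tending to $0$ on shrinking neighborhoods of that point. By **A2**, $\overleftarrow E$ is strictly differentiable everywhere. If $H$ is differentiable at $y$, we write
$$\widetilde H(x,y)=H(y)+H'(y)[x-y].$$
Item (i) below is due to Bauschke and Borwein [4]. We include a proof that requires only **A2**.

**Lemma 2.2** *Suppose that **A3** holds.*

(i) *$H$ is concave for the Loewner order $\preceq$.*

(ii) *If $U=X$, then $f$ is quadratic.*

(iii) *$H$ is differentiable almost everywhere. If it is differentiable at $y$, then $\overrightarrow E$ is strictly differentiable at $(x,y)$ for every $x\in U$, with derivative*
$$(h,k)\mapsto G(y)h-G(y)\widetilde H(x,y)G(y)k.$$

*Proof.* (i): The function $Q(y,h)=\langle G(y)h,h\rangle=\lim_{t\to0}2D(y+th,y)/t^2$ is convex on $U\times X$. Hence $\langle H(y)p,p\rangle=\sup_h\big(2\langle p,h\rangle-Q(y,h)\big)$ is concave in $y$.

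(ii): A nonnegative concave function on $X$ is constant.

(iii): A concave function on $U$ is differentiable almost everywhere, and it is strictly differentiable wherever it is differentiable [16, Theorem 25.5 and Corollary 24.5.1]. By polarization this holds for $H$, hence for $G$. At such a point $y$, the map $f'$ is twice differentiable, so $G'(y)[k](x-y)=G'(y)[x-y]k$. The formula now follows from $G'=-GH'G$. ■

**Remark 2.3** Positive definiteness of $G$ is not postulated in [6], but it follows from the assumptions made there. If $Q(y,h)=0$, then the convex function $Q$ vanishes on the line $\{y\}\times\mathbb Rh$, so it is constant on every parallel line in $U\times X$. Hence $Q(\cdot,h)\equiv0$, and strict convexity of $f$ forces $h=0$.

The next lemma is a version of the standard integration of cyclically monotone data [16, Theorem 24.8].

**Lemma 2.4** *Let $y,g\colon[0,1]\to X$ be Lipschitz maps such that $\langle g(s')-g(s),y(t')-y(t)\rangle\ge0$ whenever $s<s'$ and $t<t'$. Set $v(s)=\int_0^s\langle g,\dot y\rangle$. Then*
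$$(\forall s,t\in[0,1])\qquad v(t)\ge v(s)+\langle g(s),y(t)-y(s)\rangle.$$

*Proof.* The difference of the two sides is $\int_s^t\langle g(\tau)-g(s),\dot y(\tau)\rangle\,d\tau$. The integrand is nonnegative for $\tau>s$ and nonpositive for $\tau<s$. ■

The last lemma produces periodic orbits for the linearization of $\overleftarrow T$.

**Lemma 2.5** *Let $G_1,G_2$ be nonproportional positive definite operators on a Euclidean space of dimension at least $3$. For every sufficiently large $m$, there exist positive definite operators $\Phi,\Psi$ and families $(h_i),(k_i)$, indexed by $\mathbb Z/m\mathbb Z$ and each consisting of $m$ distinct vectors, such that*
$$G_1h_i-G_2k_i=\Psi k_i\qquad\text{and}\qquad G_2k_i-G_1h_{i+1}=\Phi h_{i+1}.\tag{3}$$

*Proof.* The statement is invariant under congruence. We may thus assume that $G_1=I$ and $G_2^{-1}=\Lambda=\operatorname{diag}(\lambda_j)$, with $\lambda_2\ne\lambda_3$. It suffices to work in the first three coordinates.

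The vectors $p_1=e_1$, $p_2=e_2+e_3$, and $p_3=\Lambda p_2$ form a basis. On $W=\operatorname{span}\{p_1,p_2\}$, define $\Omega$ by $\Omega p_1=p_1+p_2$ and $\Omega p_2=-2p_1-p_2$, so that $\Omega^2=-I$. Consider the following equation in symmetric operators $\Phi_0,\Psi_0$:
$$(\Phi_0+\Psi_0\Lambda+t\Psi_0\Lambda\Phi_0)\big|_W=\frac{\exp(t\Omega)-I}{t}.\tag{4}$$
Write $\phi_{ij}=\langle\Phi_0p_i,p_j\rangle$ and $\psi_{ij}=\langle\Psi_0p_i,p_j\rangle$. At $t=0$, (4) is the linear system
$$\phi_{1j}+\lambda_1\psi_{1j}=\langle\Omega p_1,p_j\rangle,\qquad\phi_{2j}+\psi_{3j}=\langle\Omega p_2,p_j\rangle\qquad(1\le j\le3).$$
Given $\phi_{11},\phi_{12},\phi_{22},\psi_{33}$ and arbitrary right-hand sides, it can be solved successively for $\psi_{11},\psi_{12},\psi_{13},\phi_{13},\psi_{23},\phi_{23}$. Hence the system has full row rank. The entries $\phi_{33}$ and $\psi_{22}$ do not occur in it.

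Take $\phi_{11}=1/2$, $\phi_{12}=0$, and $\phi_{22}=1$. This fixes $\psi_{11}=1/(2\lambda_1)>0$ and $\psi_{13}$. Next take $\psi_{33}>\psi_{13}^2/\psi_{11}$, and finally take $\phi_{33}$ and $\psi_{22}$ large. The resulting operators are positive definite. By the implicit function theorem, (4) has a positive definite solution for every small $t$.

Now let $t=2\pi/m$, $\Phi=t\Phi_0$, and $\Psi=t\Psi_0$. Then $(I+\Psi\Lambda)(I+\Phi)=\exp(t\Omega)$ on $W$. The vectors $h_i=\exp(-it\Omega)p_1$ and $k_i=\Lambda(I+\Phi)h_{i+1}$, for $i\in\mathbb Z/m\mathbb Z$, have the required properties. ■

## 3 The geometry of the kernel

We first show that, along suitable segments near the boundary, the Hessian of every nonquadratic kernel satisfying **A3** resembles that of $\xi_1\ln\xi_1+\frac12\sum_{j\ge2}\xi_j^2$. Linear changes of coordinates act on $H$ and $\widetilde H$ by congruence.

**Proposition 3.1** *Suppose that **A3** holds and that $f$ is not quadratic. Let $\sigma>0$ and $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$. Then there are points $x_m,y_m$ of differentiability of $H$ such that, in linear coordinates depending on $m$,*
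$$H(y_m)\to I,\qquad H(x_m)\to\Sigma,\qquad\widetilde H(x_m,y_m)\to\Sigma,\qquad\widetilde H(y_m,x_m)\to I.\tag{5}$$

*Proof.* Fix $q>1$ and $\alpha,\beta\in\left]1,q\right[$ such that $\alpha/\beta=\sigma$. Set $t_m=q^{-m}$.

*Step 1: choice of a ray.* By Lemma 2.2(ii), $U\ne X$. Take $o\in U$ and a vector $d$ such that the ray $o-\mathbb R_+d$ leaves $U$. For $\omega$ in a small closed ball $W$ centered at the origin of $d^\perp$, the ray $o+\omega-\mathbb R_+d$ leaves $U$ at a point $z(\omega)$. This point depends continuously on $\omega$, since the exit time is finite and concave. After shortening $d$, we have $z(\omega)+td\in U$ for $\omega\in W$ and $0<t\le2$.

Write $H(t)$ and $G(t)$ for the values at $z(\omega)+td$. Concavity and positivity of $H$ on $\left]0,2\right]$, together with $1-t'/2\ge\exp(-t')$, give
$$\frac t{t'}H(t')\preceq H(t)\preceq\exp(t')H(t')\qquad(0<t\le t'\le1).\tag{6}$$
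In particular $\|G(t)\|\le C/t$, and hence $\|f'(z(\omega)+td)\|\le C(1+\ln(1/t))$, uniformly in $\omega$.

For $m\ge1$, the injective map $f'$ therefore sends the layer $\{z(\omega)+td:\omega\in W,\ t_{m+1}\le t\le t_m\}$ into a ball of radius $O(m)$. The change of variables formula and (6) yield
$$\int_Wt_m\det G(t_m)\,d\omega=O(m^J).$$
Consequently, $\sum_{m\ge1} m^{-J-2}t_m\det G(t_m)<+\infty$ for almost every $\omega$. By Fubini's theorem, we can fix such an $\omega$ for which, in addition, $H$ is differentiable at $z(\omega)+td$ for almost every $t\in\left]0,1\right]$.

Since $\|f'\|\to+\infty$ at $z(\omega)$, we have $\int_0^1\|G(t)\|\,dt=+\infty$. By (6), $\sum_mt_m\|G(t_m)\|=+\infty$. Thus, for infinitely many $n$,
$$t_n\det G(t_n)\le n^{J+2}\qquad\text{and}\qquad t_n\|G(t_n)\|\ge n^{-2}.\tag{7}$$

*Step 2: choice of scales.* Let $\lambda_{m,1}\ge\dots\ge\lambda_{m,J}$ be the eigenvalues of $H(t_m)$ relative to $H(t_{m+1})$. By (6), they lie in $[\exp(-t_m),q]$. Hence every term of
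$$\delta_m=\ln\frac q{\lambda_{m,1}}+\sum_{j\ge2}\big(t_m+\ln\lambda_{m,j}\big)$$
is nonnegative. Moreover,
$$\prod_{m<n}\prod_j\lambda_{m,j}=\frac{\det G(t_n)}{\det G(1)}\qquad\text{and}\qquad\prod_{m<n}\lambda_{m,1}\ge\frac{\|G(t_n)\|}{\|G(1)\|}.$$
For $n$ as in (7), it follows that
$$\sum_{m<n}\delta_m\le\ln\big(t_n\det G(t_n)\big)-2\ln\big(t_n\|G(t_n)\|\big)+O(1)\le(J+6)\ln n+O(1).$$
So $\delta_m\to0$ along a subsequence, to which we now pass. Along it, $\lambda_{m,1}\to q$ and $\lambda_{m,j}\to1$ for $j\ge2$.

*Step 3: passage to the limit.* For $s\in[1,q]$, let $K_m(s)$ be the matrix of $H(st_{m+1})$ in coordinates for which $K_m(1)=I$ and $K_m(q)=\operatorname{diag}(\lambda_{m,j})$. By concavity, $K_m$ dominates its affine interpolant, which tends uniformly to $K(s)=\operatorname{diag}(s,1,\dots,1)$. By (6), $K_m(s)\preceq sI$ and $K_m(s)\preceq\exp(t_m)K_m(q)$. The difference between $K_m$ and its interpolant is therefore positive semidefinite, with diagonal entries tending uniformly to $0$. Hence $K_m\to K$ uniformly.

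Choose $\alpha_m\to\alpha$ and $\beta_m\to\beta$ such that $H$ is differentiable at $x_m=z(\omega)+\alpha_mt_{m+1}d$ and at $y_m=z(\omega)+\beta_mt_{m+1}d$. By concavity, $K_m'(\alpha_m)$ and $K_m'(\beta_m)$ tend to the constant matrix $K'$ [16, Theorem 24.5]. The four matrices in (5) thus tend to $K(\beta)$, $K(\alpha)$, $K(\alpha)$, and $K(\beta)$, respectively. Rescaling the first coordinate gives (5). ■

In the rest of this section, $f$ is $C^\infty$ on $U$, and subscripts on functions denote partial derivatives.

**Definition 3.2** *We call $f$ a* quadric kernel *if its graph over $U$ lies in a quadric. This means that there are $\mu\in\mathbb R$, an affine function $\ell$, and a polynomial $R$ of degree at most $2$, not all zero, such that*
$$\tfrac\mu2f^2+\ell f=R\quad\text{on }U.\tag{8}$$

Besides the quadratic kernels, $-\sqrt{1-\|\cdot\|^2}$ and $\sqrt{1+\|\cdot\|^2}$ are examples. With $w=\mu f+\ell$, the vanishing of the third derivative of the left-hand side of (8) reads
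$$wf_{ijk}+w_if_{jk}+w_jf_{ik}+w_kf_{ij}=0.\tag{9}$$
The second half of the next proof is the Maschke-Pick-Berwald theorem of affine differential geometry (see [14]), written out for graphs.

**Proposition 3.3** *Let $J\ge3$. Suppose that, for all distinct $x,y\in U$, the forms $G(x)$ and $G(y)$ are proportional on $(f'(x)-f'(y))^\perp$. Then $f$ is a quadric kernel.*

*Proof.* Fix $x\in U$ and coordinates in which $G(x)=I$. For $p\ne0$, differentiate the hypothesis along $y=\nabla f^*(f'(x)+tp)$ at $t=0$. This shows that $f'''(x)(p,\cdot,\cdot)$ is a multiple of the identity on $p^\perp$. Thus $f_{ijk}(x)=0$ for distinct $i,j,k$, and $f_{ijj}(x)$ has a common value $\tau_i$ for all $j\ne i$.

The tensor $\tau_i\delta_{jk}+\tau_j\delta_{ik}+\tau_k\delta_{ij}$ has the same property on each $p^\perp$. Hence so does its difference with $f'''(x)$, which is diagonal, say with entries $c_i$. Take $p=e_i\pm e_j$, and test this difference on $e_i\mp e_j$ and on a third basis vector. This gives $c_i\pm c_j=0$, so the difference vanishes. In any linear coordinates we therefore have
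$$f_{ijk}=\tau_if_{jk}+\tau_jf_{ik}+\tau_kf_{ij}.$$
Contraction with $H$ gives $\partial_i\ln\det G=(J+2)\tau_i$. Thus (9) holds with $w=(\det G)^{-1/(J+2)}$.

Apply $\partial_l$ to (9) and antisymmetrize in $k,l$. We obtain
$$w_{il}f_{jk}+w_{jl}f_{ik}=w_{ik}f_{jl}+w_{jk}f_{il}.$$
In coordinates with $G=I$ at the point considered, the choices $i=j=k\ne l$ and $i=l\ne j=k$ show that $w''=\mu G$ for a scalar function $\mu$. Symmetry of $w'''$ gives $\mu_kf_{ij}=\mu_if_{jk}$, so $\mu$ is constant. Hence $\ell=w-\mu f$ is affine, and (9) implies (8). ■

**Proposition 3.4** *Let $f$ be a quadric kernel. Then the signs in* (8) *can be chosen so that $w=\mu f+\ell>0$ on $U$, and the following hold.*

(i) *$w(y)D(x,y)=w(x)D(y,x)$ for all $x,y\in U$.*

(ii) *Let $\bar x\ne\bar y$ be in $U$ and set $p=f'(\bar y)-f'(\bar x)$. Let $\pi$ and $\pi'$ be the left projectors onto $\bar x+p^\perp$ and $\bar y+p^\perp$. Then, for some $\kappa>0$,*
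$$(\forall x\in U)\qquad D(\bar y,\pi'x)=\kappa D(\bar x,\pi x).$$

*Proof.* Contracting (9) with $H$ shows that $w(\det G)^{1/(J+2)}$ is constant. The constant is not zero, since otherwise $\mu$, $\ell$, and $R$ would all vanish. This proves the first assertion.

(i): The polynomial $S(x,t)=\frac\mu2t^2+\ell(x)t-R(x)$ vanishes at every point $\hat x=(x,f(x))$, and its gradient at $\hat y$ is $w(y)(-f'(y),1)$. Taylor's formula gives
$$w(y)D(x,y)=-\tfrac12\langle S''(\hat x-\hat y),\hat x-\hat y\rangle,$$
which is symmetric in $x$ and $y$.

(ii): Along a curve $x(t)=\nabla f^*(u+tp)$ we have $G(x)\dot x=p$. Evaluating (9) on $(\dot x,a,b)$, with $a,b\in p^\perp$, shows that the restriction of the form $wG$ to $p^\perp$ is constant along this curve.

Now let $x$ move in $(\bar x+p^\perp)\cap U$ with velocity $a$, and set $y=\pi'x$. The linear forms $f'(x)$ and $f'(y)$ agree on $p^\perp$. Hence so do $G(x)a$ and $G(y)\dot y$, and therefore $\dot y=\kappa a$ with $\kappa=w(y)/w(x)$. The forms $w'(x)$ and $w'(y)$ also agree on $p^\perp$, so the derivative of $\ln\kappa$ is
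$$\frac{\kappa\langle w'(x),a\rangle}{w(y)}-\frac{\langle w'(x),a\rangle}{w(x)}=0.$$
Thus $\kappa$ is constant. Since $\pi'\bar x=\bar y$, we get $y-\bar y=\kappa(x-\bar x)$. The derivative of $D(\bar y,y)$ is then
$$\langle G(y)\dot y,y-\bar y\rangle=\kappa\langle G(x)a,x-\bar x\rangle,$$
which is $\kappa$ times that of $D(\bar x,x)$. This proves the identity on $(\bar x+p^\perp)\cap U$. It extends to $U$ because $\pi'\circ\pi=\pi'$. ■

## 4 Alternating proximity operators of the same side

The following criterion applies to either side.

**Proposition 4.1** *Let $\bar x\ne\bar y$ be in $U$. Suppose that $E$ is strictly differentiable at $(\bar x,\bar y)$ and at $(\bar y,\bar x)$, with derivatives $(h,k)\mapsto Mh-Nk$ and $(h,k)\mapsto M'h-N'k$, respectively. Let $L\ge1$, and suppose that $a,b,c\in X$ satisfy*
$$(\forall\rho,\rho'\in[-1,1])\qquad\langle Ma-N(b+\rho c),\,b+\rho'c\rangle>0\tag{10}$$
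*and*
$$|\langle a,M'c\rangle|>|\langle a,M'b\rangle|+L|\langle a,N'a\rangle|.\tag{11}$$
*Let $F\colon[0,1]\to[0,1]$ be $L$-Lipschitz. For $\varepsilon>0$ sufficiently small, set $x(s)=\bar x+\varepsilon sa$ and $A=x([0,1])$. Then:*

(i) *There exist $\varphi,\psi\in\Gamma_c$ such that $\operatorname{dom}\varphi=A$ and $T(x(s))=x(F(s))$ for every $s\in[0,1]$.*

(ii) *If, in addition, $a\perp E(\bar y,\bar x)$ and $b,c\perp E(\bar x,\bar y)$, then $\varphi$ and $\psi$ can be taken to be the indicator functions of disjoint sets.*

*Proof.* Set $\bar g=E(\bar x,\bar y)\ne0$. Let $\mathcal H$ be the set of $\sqrt\varepsilon$-Lipschitz functions $h\colon[0,1]\to\mathbb R$ such that $h(0)=0$. All estimates below refer to $\varepsilon\to0$ and are uniform in $h\in\mathcal H$.

For $(s,r,\tau)\in[0,1]\times[-1,1]\times[0,1]$, strict differentiability gives
$$\begin{aligned}&\varepsilon^{-1}\big\langle a,\,E\big(\bar y+\varepsilon(sb+rc+h(s)\bar g),\,x(\tau)\big)-E(\bar y,\bar x)\big\rangle\\&\qquad=s\langle a,M'b\rangle+r\langle a,M'c\rangle-\tau\langle a,N'a\rangle+\zeta(s,r,\tau),\end{aligned}\tag{12}$$
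where $\zeta(0,0,0)=0$ and $\zeta$ has Lipschitz constant $o(1)$. Put $\tau=F(s)$. By (11), the expression (12) is strictly monotone in $r$ and has opposite signs at $r=\pm1$. It therefore has a unique zero $r(s)$. Subtracting the equations for $s$ and $s'$ and using (11) again, we obtain $|r(s)-r(s')|\le|s-s'|$.

Define
$$y(s)=\bar y+\varepsilon\big(sb+r(s)c+h(s)\bar g\big),\qquad g(s)=E(x(s),y(s)),\qquad B=\operatorname{conv}y([0,1]).$$
For small $\varepsilon$, the sets $A$ and $B$ are disjoint compact subsets of $U$. By construction,
$$E\big(y(s),x(F(s))\big)-E(\bar y,\bar x)\perp a.\tag{13}$$
If $s<s'$ and $t<t'$, then there are $\rho,\rho'\in[-1,1]$ such that
$$\frac{g(s')-g(s)}{\varepsilon(s'-s)}=Ma-N(b+\rho c)+o(1),\qquad\frac{y(t')-y(t)}{\varepsilon(t'-t)}=b+\rho'c+o(1).$$
By (10), Lemma 2.4 applies. Let $v$ be the function defined there.

(i): Take $h=0$ and
$$\psi=\iota_B+\max_{s\in[0,1]}\big(v(s)+\langle g(s),\cdot-y(s)\rangle\big),\qquad\varphi=\iota_A+\langle E(\bar y,\bar x),\cdot\rangle.$$
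Lemma 2.4 gives $g(s)\in\partial\psi(y(s))$, and (13) gives $E(y(s),x(F(s)))\in\partial\varphi(x(F(s)))$. By Lemma 2.1(i), $\operatorname{prox}_\psi(x(s))=y(s)$ and $\operatorname{prox}_\varphi(y(s))=x(F(s))$.

(ii): We choose $h$ so that $v\equiv0$. Set
$$(\Theta h)(s)=-\int_0^s\frac{\langle g,b+\dot rc\rangle}{\langle g,\bar g\rangle}.$$
Since $g=\bar g+O(\varepsilon)$ and $b,c\perp\bar g$, the integrand is $O(\varepsilon)$. So $\Theta$ maps the compact convex set $\mathcal H\subset C[0,1]$ into itself.

If $h_n\to h$ uniformly, then $r_n\to r$ uniformly, by equicontinuity and uniqueness of the zero. Hence $g_n\to g$ uniformly and $\dot r_n\to\dot r$ in the weak-star topology of $L^\infty$. Thus $\Theta$ is continuous, and Schauder's theorem provides a fixed point.

For this $h$ we have $\langle g,\dot y\rangle=0$ almost everywhere. Lemma 2.4 then says that $g(s)$ is normal to $B$ at $y(s)$. By (13), $E(y(s),x(F(s)))\perp a$. We conclude as in (i), with $\varphi=\iota_A$ and $\psi=\iota_B$. ■

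We are ready for the dichotomy.

**Theorem 4.2** *Suppose that **A3** holds and that $J\ge2$.*

(i) *If $f$ is quadratic, then every orbit of $\overleftarrow T=\overrightarrow T$ converges, for all $\varphi,\psi\in\Gamma_c$.*

(ii) *Otherwise, choose either side and any Lipschitz map $F\colon[0,1]\to[0,1]$. Then there exist $\varphi,\psi\in\Gamma_c$ and an affine bijection $x\colon[0,1]\to\operatorname{dom}\varphi$ such that*
$$T\circ x=x\circ F.$$

*Proof.* (i): By **A1**, $U=X$. After a linear change of variables, $D(x,y)=\frac12\|x-y\|^2$. The function $(x,y)\mapsto\varphi(x)+\psi(y)+D(x,y)$ attains its minimum, so the orbits converge by [1] or [6, Corollary 4.5].

(ii): Let $L\ge1$ be a Lipschitz constant of $F$, and fix $k>2+8L$. Apply Proposition 3.1 with $\sigma=k^{-2}$ on the left side, and with $\sigma=k^2$ on the right side. By (5) and Lemma 2.2(iii), the matrices $M,N,M',N'$ associated with $(\bar x,\bar y)=(x_m,y_m)$ have the limits listed below. The table also gives our choice of $a,b,c$.

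| side | $M$ | $N$ | $M'$ | $N'$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|---|---|
| left | $\Sigma^{-1}$ | $I$ | $I$ | $\Sigma^{-1}$ | $e_1/k+e_2$ | $ke_1/2$ | $ke_2/4$ |
| right | $I$ | $\Sigma$ | $\Sigma^{-1}$ | $\Sigma^{-2}$ | $k^2e_1+e_2$ | $e_1/2$ | $ke_2/4$ |

In both rows, the left-hand side of (10) equals
$$\frac{k^2}4+\frac{\rho'k}4\Big(1-\frac{\rho k}4\Big)\ge\frac{k(3k-4)}{16}>0,$$
and (11) reads $k/4>1/2+2L$. These strict inequalities persist for large $m$. They do not depend on the coordinates, because $M,N,M',N'$ all transform as bilinear forms. Now apply Proposition 4.1(i). ■

**Remark 4.3**

(i) Since $T(U)\subset\operatorname{dom}\varphi$, the map $F$ governs every orbit from the first step on. For $F(s)=4s(1-s)$, there are periodic orbits of all periods, and almost every point of the segment has an orbit which is dense in it.

(ii) The fixed point set can be an affine copy of any nonempty closed set $C\subset[0,1]$. To see this, take $s_0\in C$ and $F(s)=s+\operatorname{sign}(s_0-s)\operatorname{dist}(s,C)$. For the left-right composition, the fixed point set is convex [6, Proposition 3.16].

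(iii) The condition $J\ge2$ is needed. If $J=1$, then $\partial_x\partial_yD<0$, so both proximity operators are nondecreasing. Every orbit is then monotone and bounded.

Left operators do not require **A3**. With one more dimension, any departure from a quadratic kernel, however small, produces cycles.

**Theorem 4.4** *Let $J\ge3$. All orbits of $\overleftarrow T$ converge, for all $\varphi,\psi\in\Gamma_c$, if and only if $f$ is quadratic. If $f$ is not quadratic, then for every sufficiently large $m$ there are polyhedral $\varphi,\psi\in\Gamma_c$ for which $\overleftarrow T$ has an orbit of minimal period $m$.*

*Proof.* The quadratic case is Theorem 4.2(i). Suppose that all the Hessians of $f$ are proportional, so that $G=\lambda(\cdot)I$ in suitable coordinates. Then $\partial_jf$, and hence $\lambda$, depends locally on the $j$th coordinate only, for every $j$. So $\lambda$ is constant and $f$ is quadratic.

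If $f$ is not quadratic, we can therefore apply Lemma 2.5 to $G_1=G(\bar x)$ and $G_2=G(\bar y)$ for some $\bar x,\bar y\in U$. Set $\bar g=f'(\bar x)-f'(\bar y)$, $x_i=\bar x+\varepsilon h_i$, and $y_i=\bar y+\varepsilon k_i$. By (3),
$$g_i:=f'(x_i)-f'(y_i)=\bar g+\varepsilon\Psi k_i+o(\varepsilon).$$
Put $v_i=\varepsilon\langle\bar g,k_i\rangle+\frac{\varepsilon^2}2\langle\Psi k_i,k_i\rangle$. For $j\ne i$ and small $\varepsilon$,
$$v_j-v_i-\langle g_i,y_j-y_i\rangle=\frac{\varepsilon^2}2\langle\Psi(k_j-k_i),k_j-k_i\rangle+o(\varepsilon^2)>0.$$
Hence $\psi=\iota_{\operatorname{conv}\{y_j\}}+\max_i\big(v_i+\langle g_i,\cdot-y_i\rangle\big)$ satisfies $\overleftarrow{\operatorname{prox}}_\psi(x_i)=y_i$. Likewise,
$$f'(y_i)-f'(x_{i+1})=-\bar g+\varepsilon\Phi h_{i+1}+o(\varepsilon),$$
and the same construction gives $\varphi$ such that $\overleftarrow{\operatorname{prox}}_\varphi(y_i)=x_{i+1}$. ■

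For projectors, the vector $\bar g$ must be normal to both sets, so only the restrictions of the Hessians to $\bar g^\perp$ matter. This is why more kernels qualify.

**Theorem 4.5** *Suppose that $f$ is $C^\infty$ on $U$.*

(i) *If $f$ is a quadric kernel, then every orbit of $\overleftarrow P_A\circ\overleftarrow P_B$ converges, for all nonempty compact convex sets $A,B\subset U$.*

(ii) *If $f$ is not a quadric kernel and $J\ge4$, then for every sufficiently large $m$ there are disjoint polytopes $A,B\subset U$ for which $\overleftarrow P_A\circ\overleftarrow P_B$ has an orbit of minimal period $m$. This orbit is reached in one step from a nonempty open set of starting points.*

*Proof.* (i): Let $y_n=\overleftarrow P_Bx_n$ and $x_{n+1}=\overleftarrow P_Ay_n$. By Proposition 3.4(i), $\Delta(x,y)=w(y)D(x,y)$ is symmetric. Hence $y_n$ is the unique minimizer of $\Delta(x_n,\cdot)$ on $B$, and $x_{n+1}$ is the unique minimizer of $\Delta(\cdot,y_n)$ on $A$. Thus, for $n\ge1$,
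$$\Delta(x_n,y_n)\ge\Delta(x_{n+1},y_n)\ge\Delta(x_{n+1},y_{n+1}).$$
Let $\bar x$ be a cluster point of $(x_n)$, and set $\bar y=\overleftarrow P_B\bar x$. By continuity, $\Delta(\bar x,\bar y)=\Delta(\overleftarrow P_A\bar y,\bar y)$, whence $\bar x=\overleftarrow P_A\bar y$. If $\bar x=\bar y$, then $(D(\bar x,x_n))$ is nonincreasing by (2) and Lemma 2.1(i), and therefore $x_n\to\bar x$.

Suppose that $\bar x\ne\bar y$, and let $p,\pi,\pi'$ be as in Proposition 3.4(ii). Set
$$V(x)=D(\bar x,\pi x)\qquad\text{and}\qquad\eta(x)=\langle p,\bar x-x\rangle.$$
Since $p$ is normal to $A$ at $\bar x$, we have $\eta\ge0$ on $A$. Since $\pi$ is $C^1$ and fixes the points at which $\eta$ vanishes, $\|\pi x-x\|\le C|\eta(x)|$ near $\bar x$.

Take $y$ near $\bar y$. Then $x=\overleftarrow P_Ay$ is near $\bar x$, and $\nu=f'(y)-f'(x)$ is near $p$ and normal to $A$ at $x$. The vectors $f'(\pi y)-f'(\pi x)$ and $\nu-p$ differ by a multiple of $p$, and $\pi x-\bar x\perp p$. Hence (2) yields
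$$\begin{aligned}V(y)-V(x)&\ge\langle\nu-p,\pi x-\bar x\rangle\\&=\langle\nu,x-\bar x\rangle+\eta(x)+\langle\nu-p,\pi x-x\rangle\\&\ge\big(1-C\|\nu-p\|\big)\eta(x)\ \ge\ \eta(x)/2.\end{aligned}$$
Exchanging the roles of the two sets, we see that applying $\overleftarrow P_B$ to a point near $\bar x$ does not increase $D(\bar y,\pi'\cdot)$. By Proposition 3.4(ii), it does not increase $V$. So there is a neighborhood $O$ of $\bar x$ such that
$$x_n\in O\quad\Rightarrow\quad V(x_{n+1})+\eta(x_{n+1})/2\le V(x_n).$$

On the compact set $A$, the function $V+\eta/2$ is continuous, majorizes $V$, and vanishes only at $\bar x$. Its sufficiently small sublevel sets in $A$ therefore lie in $O$. The sequence $(x_n)$ enters one of them, and from then on $V(x_n)+\eta(x_n)/2$ is nonincreasing. This quantity tends to $0$ along a subsequence, so $x_n\to\bar x$.

(ii): By Proposition 3.3, there are $\bar x\ne\bar y$ in $U$ such that $G(\bar x)$ and $G(\bar y)$ are not proportional on $\bar g^\perp$, where $\bar g=f'(\bar x)-f'(\bar y)$. Apply Lemma 2.5 to their compressions to $\bar g^\perp$, which has dimension at least $3$. Set
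$$x_i=\bar x+\varepsilon h_i+\frac{\varepsilon^2\langle\Phi h_i,h_i\rangle}{2\|\bar g\|^2}\,\bar g,\qquad y_i=\bar y+\varepsilon k_i-\frac{\varepsilon^2\langle\Psi k_i,k_i\rangle}{2\|\bar g\|^2}\,\bar g.$$
For $j\ne i$ and small $\varepsilon$, (3) gives
$$\begin{aligned}\langle f'(x_i)-f'(y_i),y_j-y_i\rangle&=-\tfrac{\varepsilon^2}2\langle\Psi(k_j-k_i),k_j-k_i\rangle+o(\varepsilon^2)<0,\\ \langle f'(y_{i-1})-f'(x_i),x_j-x_i\rangle&=-\tfrac{\varepsilon^2}2\langle\Phi(h_j-h_i),h_j-h_i\rangle+o(\varepsilon^2)<0.\end{aligned}$$
Let $A=\operatorname{conv}\{x_i\}$ and $B=\operatorname{conv}\{y_i\}$, which are disjoint subsets of $U$ for small $\varepsilon$. By Lemma 2.1(i), $\overleftarrow P_Bx_i=y_i$ and $\overleftarrow P_Ay_{i-1}=x_i$. Since the inequalities are strict, $\overleftarrow P_B$ is constant near each $x_i$. ■

## 5 Applications and connections with previous works

### 5.1 The Kullback-Leibler divergence

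In this subsection, $f(x)=\sum_j(\xi_j\ln\xi_j-\xi_j)$. Then $H(x)=\widetilde H(x,y)=\operatorname{diag}(x)$ and, coordinatewise, $\overleftarrow E(x,y)=\ln(x/y)$ and $\overrightarrow E(x,y)=x/y-1$.

**Corollary 5.1** *Let $J\ge3$. Choose either side and any Lipschitz map $F\colon[0,1]\to[0,1]$. Then there are a segment $A\subset U$, a compact convex set $B\subset U\smallsetminus A$, and an affine bijection $x\colon[0,1]\to A$ such that $P_A\circ P_B\circ x=x\circ F$.*

*Proof.* Take $\sigma,a,b,c$ as in the proof of Theorem 4.2, and set
$$\bar x=(\sigma,1,2t,1,\dots,1),\qquad\bar y=(1,1,t,1,\dots,1).$$
The vectors $E(\bar x,\bar y)$ and $E(\bar y,\bar x)$ do not depend on $t>0$, and their third coordinates are nonzero. Adding fixed multiples of $e_3$ to $a,b,c$ therefore secures the orthogonality conditions of Proposition 4.1(ii). The matrices $M,N,M',N'$ are diagonal. Their first two entries are those of the table, and their third entries are $O(1/t)$. So (10) and (11) hold for large $t$. ■

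Convergence already fails for two segments, and this can be checked by hand.

**Example 5.2** Let $J=4$, and let $z_0,z_1,z_2,z_3$ be the successive left cyclic shifts of $z_0=(4,18,1,9)$. Set $A=[z_0,z_2]$ and $B=[z_1,z_3]$. Then $z_1-z_3=(9,-3,-9,3)$ and
$$\langle\ln(z_0/z_1),z_1-z_3\rangle=9\ln2-3\ln8=0.$$
Thus $\overleftarrow P_Bz_0=z_1$. By symmetry, the alternating left projections run through $z_0,z_1,z_2,z_3,z_0,\dots$, so $\overleftarrow P_A\circ\overleftarrow P_B$ exchanges $z_0$ and $z_2$.

Right projections do the same with $z_0=(84,8,21,4)$, for which
$$\langle z_0/z_1-1,z_1-z_3\rangle=42-24-21+3=0.$$
In both cases the segments may be replaced by the lines that contain them.

### 5.2 Left projections for jointly convex distances

**Corollary 5.3** *Suppose that **A3** holds, that $f$ is $C^\infty$ on $U$, and that $J\ge4$. Then all orbits of $\overleftarrow P_A\circ\overleftarrow P_B$ converge, for all nonempty compact convex sets $A,B\subset U$, if and only if $f$ is quadratic.*

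*Proof.* By Theorem 4.5 and Lemma 2.2(ii), it suffices to exclude a quadric kernel with $U\ne X$. For such a kernel, take a boundary point $z$ of $U$ and a vector $d$ with $z+2d\in U$. Set $\phi(t)=f(z+td)$.

By (9), $w^3\phi''$ is a positive constant along the ray. Moreover, $w^2=\ell^2+2\mu R$ is a polynomial in $t$. Since $\phi'(t)\to-\infty$ as $t\downarrow0$ [16, Lemma 26.2], this polynomial vanishes at $t=0$. Hence $\phi''(t)\ge ct^{-3/2}$ near $0$ for some $c>0$, whereas (6) gives $\phi''(t)=O(1/t)$. ■

### 5.3 Connections with previous works

**Remark 5.4**

(i) Gietl and Reffel [13] used [12] to prove that the even and the odd iterates of proportional fitting converge, even for inconsistent marginals. For those constraints the left and right projectors coincide. Example 5.2 shows that the conclusion does not extend to arbitrary pairs of affine constraints.

(ii) Baillon, Combettes, and Cominetti [2] showed that the cycles of three or more Euclidean projectors have no variational characterization, although the orbits of the composition converge for compact sets. In Theorem 4.5(ii), two sets already suffice to destroy convergence.

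(iii) Other nonconvergence results for Bregman methods have different causes. Bolte and Pauwels [8] construct a special kernel for which mirror descent oscillates near the boundary. The chaotic multiplicative weights dynamics of [15] come from long explicit steps. The counterexamples of [17] concern a Bregman Douglas-Rachford method for matrix scaling. Here the kernel is prescribed, each step is an exact proximal step, and the orbits stay in a compact subset of $U$.

(iv) Convergence frameworks based on the sufficient decrease of an objective, such as that of Chen, Fan, and So [10], cannot cover (1) in general, because no function decreases strictly along a periodic orbit.

**Remark 5.5** We do not know whether the dimension bounds in Theorems 4.4 and 4.5(ii) are optimal. For two right projectors, we have treated the Kullback-Leibler divergence but have not classified the kernels.

## References

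[1] F. Acker and M. A. Prestel, "Convergence d'un schéma de minimisation alternée," *Annales de la Faculté des Sciences de Toulouse, Série 5*, vol. 2, pp. 1–9, 1980.

[2] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *Journal of Functional Analysis*, vol. 262, pp. 400–408, 2012.

[3] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *Journal of Convex Analysis*, vol. 4, pp. 27–67, 1997.

[4] H. H. Bauschke and J. M. Borwein, "Joint and separate convexity of the Bregman distance," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 23–36, Elsevier, 2001.

[5] H. H. Bauschke and P. L. Combettes, "Iterating Bregman retractions," *SIAM Journal on Optimization*, vol. 13, pp. 1159–1173, 2003.

[6] H. H. Bauschke, P. L. Combettes, and D. Noll, "Joint minimization with alternating Bregman proximity operators," *Pacific Journal of Optimization*, vol. 2, pp. 401–424, 2006. Statement numbers refer to the version of December 22, 2004.

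[7] H. H. Bauschke and D. Noll, "The method of forward projections," *Journal of Nonlinear and Convex Analysis*, vol. 3, pp. 191–205, 2002.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[9] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *U.S.S.R. Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.

[10] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[11] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proceedings of the American Mathematical Society*, vol. 10, pp. 448–450, 1959.

[12] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions* (Supplement 1), pp. 205–237, 1984.

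[13] C. Gietl and F. P. Reffel, "Accumulation points of the iterative proportional fitting procedure," *Metrika*, vol. 76, pp. 783–798, 2013.

[14] K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, 1994.

[15] G. Palaiopanos, I. Panageas, and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] "When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport," arXiv:2612.15340, 2026.
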